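# A CUBIC SAMPLE LAW FOR BLIND BEAMFORMERS THAT USE FEW MATRIX–VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many samples does an iterative method need in order to reach a separating beamformer? We consider a random unitary mixture of $d$ independent constant modulus sources on $d$ sensors, in Gaussian noise at any fixed signal to noise ratio. We prove that every algorithm which accesses the data matrix through $d^{o(1)}$ adaptively chosen matrix–vector products needs $d^{3-o(1)}$ samples, whatever its cost function, memory or computing power. A block constant modulus algorithm attains this exponent. With unrestricted access to the data, $O(d)$ samples suffice.

## 1. INTRODUCTION

The constant modulus algorithm (CMA) of Godard [9] and of Treichler and Agee [18] is a standard way to recover a signal without training. The minima of its mean cost have been studied in depth; see the survey [11]. For finite data, Leshem and van der Veen [13] bounded the number of samples after which a local minimum of the sample cost lies near a given nondegenerate minimum of the mean cost. In their experiments that minimum is found by a quasi-Newton search started at the zero forcing solution. A blind receiver has no such starting point, so one also wants to know how many samples are needed to *find* a good beamformer.

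The answer depends on the type of algorithm. The analytical CMA [19] separates $d$ noiseless sources from about $d^2$ samples by solving a lifted linear system. For independent component analysis, Auddy and Yuan [2] obtain a statistical sample complexity of order $d$, and of order $d^2$, up to logarithms, for low-degree polynomial algorithms. The most widely used methods are simpler. They repeatedly filter the data and correlate a function of the output with the data. Examples are the block CMA, the super-exponential algorithm [16] and FastICA [10].

The lower bounds that we know for such methods concern particular iterations or other models. Online stochastic gradient descent is treated in [4], and FastICA with a single non-Gaussian direction in [15]. General first order methods are treated in [6], for a fixed number of iterations and a sample size proportional to the dimension. The memory lower bounds of [8] and [14] concern a single non-Gaussian direction, and the one in [8] requires a vanishing signal to noise ratio.

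Here we prove a lower bound for all algorithms built from a limited number of filtering and correlation operations. All $d$ sources may be non-Gaussian, the signal to noise ratio may be high, and the data may be reused arbitrarily. The bound also measures the value of a good start. For a random unitary mixture, fixed noise and $d^{o(1)}$ operations, suppose that the initial beamformer takes a fraction $d^{-\beta}$ of its signal power from its strongest source, where $0<\beta\le1$. Then $d^{1+2\beta-o(1)}$ samples are necessary. A block CMA attains this exponent when that source has a small lead over the others. As $\beta\to0$ we approach the local regime of [13], while $\beta=1$ is the blind case.

The proof uses rotation invariance, as in the matrix–vector lower bounds of [17], and the Gaussian conditioning technique of [5, 3]. The argument for Lemma 2.4 is a variant of Chatterjee's method for mean field equations [7].

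## 2. MAIN THEOREM

In this section no particular cost function is assumed. The array outputs are

$$x(t)=As(t)+n(t),\qquad t=1,\dots,N. \tag{1}$$

The matrix $A=[a_1,\dots,a_d]$ is unitary. The noise is white circular Gaussian with covariance $\sigma^2I$, where $0<\sigma\le1$. The symbols $s_i(t)$ are independent of each other, of $A$ and of the noise. Each has unit power, modulus at most $2$, and a law invariant under rotation by $90^\circ$. This includes random phase CM signals, QPSK and square QAM.

We write the data matrix as

$$X=[x(1),\dots,x(N)]=AY,\qquad Y=S+\sigma\Xi ,$$

where $\Xi$ has independent standard complex Gaussian entries. The *gain* of a unit vector $w$ is

$$g(w)=\max_i|a_i^*w|^2\in[1/d,1].$$

A separating beamformer has gain close to $1$.

A *$T$-product algorithm*, $T\ge1$, sees $X$ only through at most $T$ queries of two kinds:

- *filtering*: choose $w\in\mathbb C^d$ and receive $X^*w$;
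- *correlation*: choose $f\in\mathbb C^N$ and receive $Xf$.

The queries, and the final unit vector $\hat w$, are arbitrary measurable functions of the earlier answers and of a random seed. Arithmetic is exact, and the source laws and $\sigma$ are known.

For any smooth sample cost $\frac1N\sum_t\Phi(w^*x(t))$, a gradient, a Hessian–vector product or an exact line search takes $O(1)$ queries. The model therefore contains gradient, conjugate gradient, BFGS and fixed point iterations for all such costs, on the whole block or on mini-batches. It also contains the LS-CMA [1] and prewhitening when their linear systems are solved iteratively, with the inner iterations counted in $T$.

We allow the algorithm a starting point $w_0=Aq_0$, where $q_0$ is a fixed unit vector. Put

$$\kappa=\sigma^{-2}\log d .$$

**Theorem 2.1.** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$. Let $A$ be Haar distributed, and suppose that*

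$$\delta\ge\frac{T^2\kappa^8}{d},\qquad d\le N\le\frac{d}{T^2\kappa^{10}\delta^2},\qquad g(w_0)\le\frac\delta2. \tag{2}$$

*Then every $T$-product algorithm that is given $w_0$ has $g(\hat w)\le\delta$ with probability at least $1-1/d$.*

*In particular, if $N\ge d$ and $NT^6\kappa^{26}\le d^3$, then every blind $T$-product algorithm satisfies*

$$g(\hat w)\le T^2\kappa^8/d\le d^{-1/3}$$

*with probability at least $1-1/d$.*

The second statement follows from the first by taking $\delta=T^2\kappa^8/d$ and $q_0=d^{-1/2}(1,\dots,1)$, and letting the algorithm ignore $w_0$. The case $N<d$ reduces to $N=d$, since samples can be ignored. By averaging, each algorithm also fails for some fixed unitary $A$.

The proof has three parts. First we disclose more than the algorithm asks for, in a way that keeps the conditional law of the symbols explicit. Next we bound linear statistics under that law. Finally we show that the disclosed vectors span a subspace which is nearly orthogonal to every source axis.

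Throughout, $C$ and $c$ are positive absolute constants and $d$ is large. We write $P_V$ and $P_V^\perp$ for the projections onto $V$ and $V^\perp$, and $\langle Z,M\rangle=\operatorname{tr}Z^*M$. Matrix norms are Frobenius norms. Set

$$\eta=\frac1{T\kappa^5}.$$

Then (2) gives

$$N\delta^2\le d\eta^2,\qquad \frac1d\le\delta\le\eta,\qquad T^3\kappa^{13}\le d,\qquad \frac1\eta\le N\le d^3. \tag{3}$$

**The disclosed information.** We maintain subspaces $U\subset V\subset\mathbb C^d$ and $F\subset\mathbb C^N$, and a set $J$ of sample indices. Initially $V=\operatorname{span}(q_0)$, the spaces $U,F$ are zero, and $J$ is empty. Define an orthogonal projection on $d\times N$ matrices by

$$\Pi Z=Z-P_U^\perp ZP_F^\perp .$$

The *record* consists of the seed, $w_0$, and everything disclosed so far. It will always determine $\Pi Y$, the columns $s(t)$ for $t\in J$, and the restriction of $A$ to $V$. It grows by steps of three types.

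**(a)** Let $w$ be a filtering query or the final output. If $w_\perp=P_{AV}^\perp w\ne0$, disclose $\theta=A^*w_\perp/\|w_\perp\|$ and add $\theta$ to $V$. Now $A^*w$ is known and lies in $V$. For a filtering query, also add $A^*w$ to $U$ and disclose the new $\Pi Y$. This determines $X^*w=Y^*A^*w$.

For a correlation query $f$, the answer is already known on $F$. We may therefore assume that $f$ is a unit vector orthogonal to $F$. Put $F'=F+\operatorname{span}(f)$ and carry out (b) and then (c).

**(b)** For each $t\notin J$ with $(P_{F'})_{tt}>\eta$, in a separate step, disclose $s(t)$ and $As(t)$. Add $s(t)$ to $V$ and $t$ to $J$.

**(c)** Replace $F$ by $F'$ and disclose the new $\Pi Y$, which determines $Yf$. Add $Yf$ to $V$ and disclose $AYf=Xf$.

Define

$$\ell_i=(P_V)_{ii},\qquad \alpha_i=(P_U)_{ii}+1/d,\qquad \varphi_t=(P_F)_{tt},\qquad p_{it}=\alpha_i+\varphi_t .$$

The diagonal entry of $\Pi$ at position $(i,t)$ is

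$$\pi_{it}=1-(1-(P_U)_{ii})(1-\varphi_t)\le p_{it}-1/d .$$

At every stage, meaning between two consecutive steps, we have

$$U\subset V,\qquad YF\subset V,\qquad s(t)\in V\ \ (t\in J),\qquad \varphi_t\le\eta\ \ (t\notin J). \tag{4}$$

Also $\sum_i\alpha_i\le T+1$ and $\sum_t\varphi_t\le T$, so $|J|\le T/\eta$. Hence both the number of steps and $\dim V$ are at most $4T/\eta\le d/2$. We append idle steps to make their number deterministic.

At the end $A^*\hat w\in V$, and therefore

$$g(\hat w)\le\max_i\ell_i. \tag{5}$$

**Lemma 2.2.** *At every stage, conditionally on the record:*

1. *The restriction of $A$ to $V^\perp$ is a Haar isometry onto $(AV)^\perp$, independent of $(S,\Xi)$.*
2. *The columns of $S$ outside $J$ have density proportional to $\exp(-\|\Pi Y-\Pi S\|^2/\sigma^2)$ with respect to their prior law.*
3. *Given also $S$, the matrix $(I-\Pi)\Xi$ is standard complex Gaussian on $\ker\Pi$.*

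*Proof.* The statements hold initially. We check each kind of disclosure.

Suppose that we disclose the image or preimage under $A$ of a known new direction. By statement 1, it is uniform on the appropriate unit sphere and independent of $(S,\Xi)$. The remaining part of $A$ is again Haar, by invariance.

Disclosing a column of $S$, chosen from the record, only conditions the density in statement 2.

Finally, suppose that $\Pi$ is enlarged to a projection $\Pi'$ determined by the record. By statement 3, given $S$, the new observation $(\Pi'-\Pi)Y$ has density proportional to

$$\exp\big(-\|(\Pi'-\Pi)(Y-S)\|^2/\sigma^2\big),$$

and it is independent of $(I-\Pi')\Xi$. Bayes' rule and orthogonality give statements 2 and 3 for $\Pi'$. The last two kinds of disclosure involve only $(S,\Xi)$, so they preserve statement 1. ∎

**Linear statistics of the symbols.** At a given stage put

$$R=\Pi(Y-S)/\sigma^2=\Pi\Xi/\sigma .$$

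Although $\Pi$ is chosen adaptively, the entries of $R$ are small.

**Lemma 2.3.** *There is an event $\mathcal G$ of probability at least $1-d^{-30}$ on which $|R_{it}|^2\le C\kappa p_{it}$ for all $i,t$ and at all stages.*

*Proof.* Fix $(i,t)$, and add $S$ to the record. By Lemma 2.2, $M=(\Pi\Xi)_{it}$ is a martingale with conditionally circular Gaussian increments. Their variances are the increments of $\pi_{it}$. For $\mu>0$, the process $\exp(\mu\operatorname{Re}M-\mu^2\pi_{it}/4)$ is therefore a martingale of mean one. By the maximal inequality, except with probability $e^{-u}$,

$$\operatorname{Re}M\le u/\mu+\mu\pi_{it}/4\quad\text{at all stages}.$$

Take $u=40\log d$ and $\mu=\sqrt{u/p}$, with $p$ ranging over the powers of two in $[1/d,4]$. Choosing $p$ within a factor two of $\pi_{it}+1/d$ gives $\operatorname{Re}M\le C\sqrt{p_{it}\log d}$.

The same argument applies to $-\operatorname{Re}M$ and $\pm\operatorname{Im}M$. A union bound over $p$ and over the $dN\le d^4$ entries completes the proof. ∎

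The next lemma is the central estimate. The power $3/2$ appears because the symbols agree with a Gaussian in their first three moments, and it is the source of the cubic law.

**Lemma 2.4.** *Fix a stage. Let $Z$ be a matrix determined by the record, with $\|Z\|\le1$ and with zero columns on $J$. With probability at least $1-d^{-10}$,*

$$|\langle Z,S-R\rangle|\le C\kappa+C\kappa^3\sum_{i,t}|Z_{it}|\,p_{it}^{3/2}. \tag{6}$$

*Proof.* We regard $R=(\Pi Y-\Pi S)/\sigma^2$ as a function of $S$, with $\Pi Y$ fixed by the record. Let $e=(i,t)$ with $t\notin J$, and put

$$\tau_e=\pi_e/\sigma^2,\qquad h_e=R_e+\tau_es_e .$$

Then $h_e$ does not depend on $s_e$. By Lemma 2.2, given the record and all the other symbols, $s_e$ has its prior law tilted by

$$\exp\big(2\operatorname{Re}(\bar sh_e)-\tau_e|s|^2\big).$$

Let $m(h,\tau)$ be the mean of this tilted law. It is odd in $h$. Its first three derivatives in $h$ are bounded, since they are cumulants of a bounded variable. By the $90^\circ$ symmetry, its derivative at $h=0$ is multiplication by the tilted mean of $|s|^2$, which is $1+O(\tau)$. Thus

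$$|m(h,\tau)|\le C|h|,\qquad |m(h,\tau)-h|\le C(|h|^3+\tau|h|).$$

Writing $m_e=m(h_e,\tau_e)$, we have

$$s_e-R_e=(1+\tau_e)(s_e-m_e)+r_e,\qquad r_e=(1+\tau_e)m_e-h_e. \tag{7}$$

On $\mathcal G$ we have $|h_e|\le C\kappa\sqrt{p_e}$, and so $|r_e|\le C\kappa^3p_e^{3/2}$. Hence, on $\mathcal G$,

$$|\langle Z,r\rangle|\le b:=C\kappa^3\sum_e|Z_e|p_e^{3/2},$$

where $b$ is determined by the record. In all cases $|r_e|\le6/\sigma^2+|R_e|$, so the root mean square of $\langle Z,r\rangle$ is at most $7\sqrt{dN}/\sigma^2\le d^3$. By the Cauchy–Schwarz inequality,

$$E\big[|\langle Z,r\rangle|\,1_{\mathcal G^c}\big]\le d^{-12}. \tag{8}$$

Let $W=\operatorname{Re}\langle Z,S-R\rangle-b$ and $\lambda=4/\sigma^2$. The function $W$ is affine in $S$, with coefficient matrix $\Gamma=Z+\Pi Z/\sigma^2$, and $\|\Gamma\|\le\lambda/2$. If $W_e$ is obtained from $W$ by replacing $s_e$ by zero, then

$$|W-W_e|\le2|\Gamma_e|\le\lambda .$$

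For $y>0$, let $\psi$ be zero below $y$, one above $y+\lambda$, and linear in between. The variable $s_e-m_e$ has conditional mean zero, and $W_e$ does not depend on $s_e$. Therefore (7) and (8) give

$$E[W\psi(W)]\le\sum_eE\Big[\operatorname{Re}\big(\bar Z_e(1+\tau_e)(s_e-m_e)\big)\big(\psi(W)-\psi(W_e)\big)\Big]+d^{-12}.$$

On the right we use $1+\tau_e\le\lambda/2$, $|s_e-m_e|\le4$, $\sum_e|Z_e||\Gamma_e|\le\lambda/2$, and

$$|\psi(W)-\psi(W_e)|\le\frac{2|\Gamma_e|}{\lambda}\,1_{\{W\ge y-\lambda\}} .$$

The left side is at least $yP(W\ge y+\lambda)$. We obtain

$$yP(W\ge y+\lambda)\le2\lambda P(W\ge y-\lambda)+d^{-12}.$$

Applying this at $y=4\lambda,6\lambda,\dots$ gives

$$P\big(W\ge(3+2j)\lambda\big)\le2^{-j}+2d^{-12}.$$

Take $j=\lceil12\log_2d\rceil$, and repeat the argument for the other three rotations of $Z$ by multiples of $90^\circ$. This proves (6). ∎

**Growth of the subspace.** Let $e_i$ and $e_t$ denote coordinate vectors in $\mathbb C^d$ and $\mathbb C^N$, and put $z_i=P_V^\perp e_i$. Adding a vector $v\notin V$ to $V$ increases $\ell_i$ by exactly

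$$|z_i^*v|^2\big/\|P_V^\perp v\|^2. \tag{9}$$

Set

$$\Delta=d\delta T\eta^2=\frac{d\delta}{T\kappa^{10}} .$$

**Lemma 2.5.** *Fix a stage, together with a unit vector $f$ and an index $t\notin J$ determined by the record. Outside an event of probability $d^{-8}$, the condition $\max_i\ell_i\le\delta$ implies, for all $i$,*

$$|z_i^*Sf|^2\le C(\kappa^2+\kappa^6\Delta), \tag{10}$$

$$|z_i^*s(t)|^2\le C(\kappa^2+\kappa^8\eta\Delta), \tag{11}$$

$$\|P_V^\perp s(t)\|^2\ge d/4. \tag{12}$$

*Proof.* Assume $\max_i\ell_i\le\delta$ and write $z=z_i$. Let $D$ be the diagonal projection onto the samples outside $J$. By (4), $z$ is orthogonal to $U$, to $YF$ and to the disclosed columns of $S$. Hence

$$z^*S=z^*SD,\qquad z^*R=z^*(Y-S)P_F/\sigma^2=-z^*SDP_F/\sigma^2 .$$

Put

$$Q=DP_FD/\sigma^2,\qquad u=(I+Q)^{-1}Df .$$

Since $Q$ is positive semidefinite and commutes with $D$, we have $\|u\|\le1$ and $u=Du$. Consequently

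$$z^*(S-R)u=z^*S(I+Q)u=z^*Sf. \tag{13}$$

We can therefore bound $z^*Sf$ by applying Lemma 2.4 to $Z=zu^*$.

Now $z=e_i-P_Ve_i$ with $\|P_Ve_i\|^2\le\delta$. Also $\alpha_j\le2\delta$ and $\sum_j\alpha_j\le2T$. Writing $z(j)$ for the entries of $z$, the Cauchy–Schwarz inequality gives

$$\sum_j|z(j)|\le2\sqrt{d\delta},\qquad \sum_j|z(j)|\alpha_j^{3/2}\le(2\delta)^{3/2}+\sqrt\delta\Big(\sum_j\alpha_j^3\Big)^{1/2}\le C\sqrt T\,\delta^{3/2}.$$

The sum in (6) is thus at most $C\sum_{k\notin J}|u_k|\omega_k$, where

$$\omega_k=\sqrt T\,\delta^{3/2}+\sqrt{d\delta}\,\varphi_k^{3/2}\qquad(k\notin J).$$

By (3), (4) and $\sum_k\varphi_k\le T$,

$$\|\omega\|^2\le2NT\delta^3+2d\delta T\eta^2\le4\Delta,\qquad \omega_k^2\le2T\delta^3+2d\delta\eta^3\le4\eta\Delta. \tag{14}$$

The first bound in (14) proves (10).

For $f=e_t$ we have $u=e_t-(I+Q)^{-1}Qe_t$, with $\|Qe_t\|\le\sqrt{\varphi_t}/\sigma^2\le\kappa\sqrt\eta$. Therefore

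$$\sum_{k\notin J}|u_k|\omega_k\le\omega_t+\kappa\sqrt\eta\,\|\omega\|\le C\kappa\sqrt{\eta\Delta},$$

which proves (11).

For (12), note that $p_{jt}\le3\eta$ for all $j$. Lemma 2.3 then gives $\|Re_t\|^2\le C\kappa\eta d$. Apply Lemma 2.4 to $Z=qe_t^*$ for each $q$ in an orthonormal basis of $V$. This gives

$$|q^*(s(t)-Re_t)|\le C\kappa+C\kappa^3\sqrt d\,\eta^{3/2}.$$

Since $\dim V\le4T/\eta$, it follows from (3) that

$$\|P_Vs(t)\|^2\le C\kappa\eta d+C\frac T\eta\big(\kappa^2+\kappa^6d\eta^3\big)\le\frac{Cd}{\kappa^4}\le\frac d2 .$$

By Hoeffding's inequality, all columns of $S$ have squared norm at least $3d/4$, except with probability $Ne^{-cd}$. This proves (12). We have used Lemma 2.4 at most $3d$ times, so the exceptional probability is at most $d^{-8}$. ∎

*Proof of Theorem 2.1.* Initially $\ell_i\le\delta/2$ for all $i$. Consider a step that begins with $\max_i\ell_i\le\delta$. We bound the increment (9) for each type.

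In a step of type (a), $\theta$ is uniform on the unit sphere of $V^\perp$, a space of dimension at least $d/2$. All increments are then at most $C(\log d)/d$, except with probability $d^{-8}$. There are at most $T+1$ such steps.

In a step of type (b), inequalities (11) and (12) bound every increment by $C(\kappa^2+\kappa^8\eta\Delta)/d$. There are at most $T/\eta$ such steps.

In a step of type (c) we add $v=Sf+\sigma\Xi f$. Since $f\perp F$ and $V^\perp\subset U^\perp$, Lemma 2.2 shows that $P_V^\perp\Xi f$ is standard Gaussian on $V^\perp$, given the record and $S$. A shift can only decrease the Gaussian measure of a centered ball. Hence, except with probability $d^{-8}$,

$$\|P_V^\perp v\|^2\ge\sigma^2d/4,\qquad \max_i|z_i^*\Xi f|^2\le C\log d .$$

Together with (10), this bounds every increment by $C\kappa(\kappa^2+\kappa^6\Delta)/d$. There are at most $T$ such steps.

There are fewer than $d$ steps, so all these estimates hold together with probability at least $1-1/d$. On this event, up to and including the first step that could take $\max_i\ell_i$ above $\delta$, the total increase of each $\ell_i$ is at most

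$$\frac Cd\Big(T\log d+\frac{T\kappa^2}{\eta}+T\kappa^3+T\kappa^8\Delta\Big)\le C\Big(\frac{T^2\kappa^7}{d}+\frac{\delta}{\kappa^2}\Big)\le\frac{C\delta}{\kappa}.$$

Since $\kappa\ge\log d$, this is less than $\delta/2$ for $d\ge d_0$. Thus $\max_i\ell_i$ never exceeds $\delta$, and (5) completes the proof. ∎

## 3. SHARPNESS FOR THE CM COST FUNCTION

We now take $|s_i(t)|=1$ in (1), and show that the cost $E(|w^*x|^2-1)^2$ attains the dependence on $d$ and $\delta$ in Theorem 2.1. The results of this section hold for every unitary $A$.

Put $\rho=1+\sigma^2$ and $\mu=1/(2\rho^2-\rho)$. Split the data into $K=\lceil\log d\rceil$ blocks of length $B$. On each block in turn perform

$$w\leftarrow w-\frac\mu B\sum_{t\in\text{block}}\big(|y(t)|^2-1\big)\overline{y(t)}\,x(t),\qquad y(t)=w^*x(t), \tag{15}$$

and normalize $w$. This block CMA is a $2K$-product algorithm. With this step size its mean update is the cubing map of [16, 10], and the analysis below follows the usual one for that map.

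**Theorem 3.1.** *Let $1/d\le\delta\le1$ and $B\ge d\delta^{-2}\log^8d$. Let the unit vector $w_0$ be independent of the data, and suppose that, after relabeling the sources,*

$$|a_1^*w_0|^2\ge\delta,\qquad \max_{i\ge2}|a_i^*w_0|\le(1-\log^{-5/4}d)\,|a_1^*w_0|. \tag{16}$$

*Then the output of (15) has gain $1-O(\log^{-3}d)$ with probability $1-o(1)$. A uniformly random $w_0$ satisfies (16) with $\delta=1/d$, with probability $1-o(1)$.*

*Proof.* Let $q=A^*w$ be the current unit vector in source coordinates. Each entry of $Y$ has power $\rho$ and fourth cumulant $-1$. Therefore

$$E\big[(|y|^2-1)\bar y\,(A^*x)_i\big]=(2\rho^2-\rho)q_i-|q_i|^2q_i .$$

Up to a positive factor, (15) replaces $q_i$ by $|q_i|^2q_i+\xi_i$. Given the earlier blocks, $\xi_i$ is an average of $B$ independent centered variables.

Both $y$ and $(A^*x)_i$ are sub-Gaussian with absolute constants, so these variables have $L^p$ norm at most $Cp^2$. The Marcinkiewicz–Zygmund inequality gives $\|\xi_i\|_p\le Cp^{5/2}/\sqrt B$. Take $p=3\log d$ and apply Markov's inequality. With probability $1-o(1)$, in all iterations,

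$$\max_i|\xi_i|\le\varepsilon\delta/\sqrt d,\qquad \varepsilon=C\log^{-3/2}d .$$

Write $g=|q_1|^2$ and $r=\max_{i\ge2}|q_i|/|q_1|$, and use primes for the next iterate. Suppose that $g\ge\delta/2$ and $r\le1$. Then $|\xi_i|\le3\varepsilon g^{3/2}$, $\|\xi\|\le2\varepsilon g$ and $\sum_i|q_i|^6\le g^2$. It follows that

$$g'\ge(1-10\varepsilon)g,\qquad r'\le r^3+7\varepsilon .$$

Because $K\varepsilon\to0$, the first inequality preserves $g\ge\delta/2$ throughout.

By (16), initially $1-r$ is much larger than $\varepsilon$. While $r\ge1/2$, the second inequality multiplies $1-r$ by at least $3/2$. Once $r\le1/2$, it gives $r'\le r/4+7\varepsilon$. Hence $r\le1$ throughout, and $r\le10\varepsilon$ after $O(\log\log d)$ iterations.

From then on, the coordinates $i\ge2$ of the unnormalized update have total norm at most $r^2g+2\varepsilon g\le C\varepsilon g$. Its first coordinate has modulus at least $g^{3/2}/2$. The interference ratio $\iota=(1-g)/g$ therefore satisfies

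$$\iota'\le C\varepsilon^2(1+\iota).$$

Since $\iota\le2d$, a further $O(\log d/\log\log d)$ iterations give $\iota=O(\varepsilon^2)$, and this bound persists. The total number of iterations needed is less than $K$ for large $d$.

For a uniform start, the numbers $|q_i|^2$ are proportional to independent standard exponential variables. Their maximum is at most $2\log d$ with probability $1-o(1)$. The gap between the two largest is itself standard exponential, so it exceeds $4\log^{-1/4}d$ with probability $1-o(1)$. This gives (16). ∎

The cubic requirement comes from the restricted access to the data. Far fewer samples determine a good beamformer, as shown for real sources in [2]. We include a short proof for the present model.

**Proposition 3.2.** *With unrestricted access to $X$, a gain of $0.99$ can be obtained from $N=Cd$ samples with probability at least $1-e^{-d}$.*

*Proof.* For a unit vector $w$ and $q=A^*w$,

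$$E|w^*x|^4=2\rho^2-\sum_i|q_i|^4 .$$

By the sub-Gaussian tail bound, there is an absolute constant $M$ such that truncating $|w^*x|^4$ at $M$ changes its mean by at most $10^{-3}$.

Take a $10^{-2}$-net of the unit sphere with at most $201^{2d}$ points. By Hoeffding's inequality, with the stated probability, the sample means of $\min(|w^*x|^4,M)$ are within $10^{-3}$ of their expectations on the whole net.

A net point nearest to $a_1$ has $\sum_i|q_i|^4\ge0.999$. The net point with the smallest sample mean therefore has $\sum_i|q_i|^4\ge0.99$. Finally, $g(w)\ge\sum_i|q_i|^4$. ∎

Since $d$ filtering queries reveal all of $X$, this also shows that Theorem 2.1 must depend polynomially on $T$.

## 4. CONCLUSIONS

For random unitary mixtures of CM sources at a fixed noise level, blind algorithms that use $d^{o(1)}$ products have sample exponent exactly $3$. The block CMA attains it, so within this class no choice of cost function, step size rule, quasi-Newton acceleration or data reuse improves the exponent. A start of gain $d^{-\beta}$, $0<\beta<1$, that satisfies the lead condition (16) lowers the exponent to exactly $1+2\beta$.

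The powers of $T$ and $\kappa$ in Theorem 2.1 are not claimed to be optimal. The theorem does not cover noiseless data, convolutive channels, or the sample-by-sample CMA, which makes a query for every sample. It also does not cover algorithms that receive the norms $\|x(t)\|$ as side information, which is known to help in Gaussian single-index models [12].
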